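\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\GQ}{\mathcal{G}_{\mathbf{Q}}}
\newcommand{\GP}{\mathcal{G}_{\mathbf{P}}}
\newcommand{\FQ}{F_{\mathbf{Q}}}

\begin{document}

\title{Capacity Fluctuations of Rayleigh Product Channels:
a Characteristic Polynomial Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rayleigh product channel is a product of two independent matrices with
i.i.d.\ complex Gaussian entries. Zheng, Wei, Speicher, M\"uller,
H\"am\"al\"ainen, and Corander showed that, when the three dimensions grow with
fixed ratios, the resolvent trace of its Gram matrix and its capacity at a fixed
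signal-to-noise ratio have Gaussian fluctuations with explicit covariance. This
paper gives a short proof of that theorem which uses no earlier limit theorem
for random matrices. The average of a product of $k$ characteristic polynomials
is a known $k\times k$ determinant. After normalization it tends to a ratio of
Vandermonde determinants, which is a product over pairs of points and hence a
lognormal moment. Gaussianity, the centering, the covariance, tightness, and the
absence of outlying eigenvalues all follow from this one limit.
\end{abstract}

\section{Introduction}

A Multi-Input Multi-Output (MIMO) channel loses rank when the signal has to pass
through a limited number of scatterers. The double-scattering
model~\cite{Gesbert} describes this effect. Its uncorrelated version, the
Rayleigh product channel, is a product of two independent complex Gaussian
matrices. Under slow fading a codeword meets only one channel realization, so
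the performance depends on the distribution of the capacity and not just on its
mean.

For large dimensions, the limiting spectrum was found in~\cite{Muller} and the
limiting capacity per antenna in~\cite{Hoydis}. Zheng \emph{et
al.}~\cite[Props.~2--4]{Zheng} determined the fluctuations. They obtained a
Central Limit Theorem (CLT) for the resolvent trace by applying the CLT of Bai
and Silverstein~\cite{BS} once to each factor. They computed the covariance from
second order free cumulants and annular non-crossing permutations, and then the
capacity variance, for equal numbers of antennas, from a double contour
integral. Zhang and Song~\cite{ZS} later proved the CLT for the capacity by
Gaussian integration by parts and the Nash--Poincar\'e inequality. Their result
allows correlation and gives convergence rates. For polynomial test functions,
Lambert~\cite{Lambert} derived a CLT from the biorthogonal structure of the
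model, following Breuer and Duits~\cite{BD}. Related CLTs were proved for two
real square factors in~\cite{GNT} and by Bessel generating functions
in~\cite{GS}.

We give a direct proof of the theorem of~\cite{Zheng} for all fixed dimension
ratios. It covers convergence of the resolvent process on every contour that
avoids the limiting spectrum, with centering by the limiting law. There are
three steps.
\begin{enumerate}
\item The average of $k$ characteristic polynomials is a $k\times k$ determinant
of explicit hypergeometric polynomials.
\item The differential equation of these polynomials locates their zeros and
gives their asymptotics. The determinant becomes a Vandermonde determinant.
\item A Vandermonde determinant factors over pairs. The limiting moments are
therefore those of the exponential of a Gaussian analytic function.
\end{enumerate}
The covariance is the logarithm of the pair factor, and the capacity variance is
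one value of it. The argument needs no Wishart CLT, free probability,
concentration inequality, joint eigenvalue density, or prior bound on extreme
eigenvalues. Its inputs are textbook facts on Schur polynomials, analytic
functions, and weak convergence.

Several ingredients are borrowed. The determinant is of the type found by
Br\'ezin and Hikami~\cite{BH}, and such formulas are known for polynomial
ensembles, see~\cite{ASW}. Deriving them by Schur expansion is an established
method~\cite{BG,SS,Forrester}. The hypergeometric polynomials appear
in~\cite{AIK,KZ}, and their zeros and asymptotics are studied
in~\cite{Neuschel,MMP}. Passing from a differential equation to a zero
distribution is classical, and our bound on the zeros is in the spirit
of~\cite{MSS}. Treating the characteristic polynomial as a random analytic
function, with tightness from a second moment and exclusion of outliers from a
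zero-free limit, follows Bordenave, Chafa\"i, and Garc\'ia-Zelada~\cite{BCG} and
Fran\c{c}ois and Garc\'ia-Zelada~\cite{FG}. These two papers are the closest in
method. They identify the limit through a separate CLT for traces, which is not
needed here. For unitarily invariant ensembles, Lambert and Paquette~\cite{LP}
used determinantal formulas to compare moments of characteristic polynomials
with those of a Gaussian field. The contribution of this paper is the short
proof obtained by combining these ideas.

Section~\ref{secModel} fixes the model, and Section~\ref{secStat} states the
first and second order statistics. Section~\ref{secChar} computes the limiting
moments of the characteristic polynomial. Section~\ref{secCLT} states and proves
the CLT, and Section~\ref{secConc} concludes. Two lemmas and the closed-form
evaluations are proved in the Appendices. Propositions~1--4 are numbered as
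their counterparts in~\cite{Zheng}.

\emph{Notations.} Matrices are bold, $(\cdot)^\dag$ is the conjugate transpose,
and $\mb{I}$ is an identity matrix. We write
$(N)_l=N(N-1)\cdots(N-l+1)$ for the falling factorial, $\delta_x$ for a unit
point mass, $\mbb{D}$ for the open unit disc, and $\Rightarrow$ for convergence
in law. Spaces of analytic functions carry the topology of locally uniform
convergence. In a determinant written $\det[\,\cdot\,]$, the rows are indexed by
$i=1,\ldots,k$ and the columns by $j=0,\ldots,k-1$.

\section{Rayleigh Product MIMO Channels}\label{secModel}

\subsection{Channel Model}

There are $T$ transmit antennas, $S$ scatterers, and $R$ receive antennas. Let
$\mb{\Theta}$ ($S\times T$) and $\mb{\Psi}$ ($S\times R$) be independent
matrices with i.i.d.\ $\mc{CN}(0,1)$ entries, and put
\[
\mb{H}=\frac{1}{\sqrt{RS}}\mb{\Psi}^\dag\mb{\Theta},\qquad
\mb{Q}=\mb{H}\mb{H}^\dag .
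\]
All limits are taken in the regime
\begin{equation}\label{eqDim}
R,S,T\to\infty\quad\text{with}\quad \rho=S/R,\quad \zeta=T/S,\quad
\tau=T/R=\rho\zeta\quad\text{fixed}.
\end{equation}
Let $a\le b\le c$ be the numbers $1,\rho,\tau$ in increasing order. The rank of
$\mb{Q}$ is at most $n=aR$. Its eigenvalues are denoted by
$\lambda_1\ge\cdots\ge\lambda_R\ge0$.

\subsection{Channel Capacity}

Assume that the receiver knows the channel and that the Gaussian input has equal
power on all antennas. At a fixed signal-to-noise ratio $\gamma>0$, the capacity
and the outage probability at rate $r$ are
\[
\mc{I}=\log\det(\mb{I}+\gamma\mb{Q}),\qquad
P_{\mathrm{out}}(r)=\Pr\{\mc{I}\le r\}.
\]

\section{Statistics of Channel Capacity}\label{secStat}

\subsection{First Order Cauchy Transform and Asymptotic Capacity}

Define
\[
q(t)=(t+1)(t+\rho)(t+\tau),\qquad \chi(t)=\frac{q(t)}{\rho t},\qquad
\lambda_-=\max_{-b\le t\le -a}\chi(t),\qquad \lambda_+=\min_{t>0}\chi(t).
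\]
Writing $\chi(t)=(1+a/t)(t+b)(t+c)/\rho$ shows that
$0\le\lambda_-<bc/\rho<\lambda_+$. Put
\[
J=[\lambda_-,\lambda_+],\qquad \Omega=(\mbb{C}\cup\{\infty\})\setminus J,\qquad
\Omega^*=\Omega\setminus\{0,\infty\}.
\]
The domain $\Omega$ is simply connected.

\begin{proposition}\label{propMu}
\emph{(a)} There is a unique analytic function $m$ on $\Omega$ such that
\begin{equation}\label{eqm}
\rho z\,m(z)=q(m(z)),\qquad m(\infty)=0 .
\end{equation}
It has the form $m(z)=\int\lambda(z-\lambda)^{-1}\dd\nu(\lambda)$, where $\nu$
is a positive measure of mass $a$ on $J$.

\emph{(b)} The support of $\nu$ is all of $J$. The number $t=m(-1/\gamma)$ is
the unique root of $\gamma q(t)+\rho t=0$ in $(-a,0)$, and
$\mu_{\mc{I}}:=R\int\log(1+\gamma\lambda)\,\dd\nu(\lambda)$ satisfies
\begin{equation}\label{eqMu}
\frac{\mu_{\mc{I}}}{R}=2t-\log(1+t)-\rho\log\Big(1+\frac t\rho\Big)
-\tau\log\Big(1+\frac t\tau\Big).
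\end{equation}
\end{proposition}
\begin{proof}
Part (a) is proved in Section~\ref{secAsy} and part (b) in
Appendix~\ref{appxClosed}.
\end{proof}

Let $\FQ=(1-a)\delta_0+\nu$. Its Cauchy transform is
$\GQ(z)=\int(z-\lambda)^{-1}\dd\FQ(\lambda)=(1+m(z))/z$. In terms of $\GQ$,
equation~\eqref{eqm} is the cubic equation of~\cite{Muller,Zheng}, so $\FQ$ is
the limiting spectral distribution used there. We do not assume that the
spectrum converges to $\FQ$. This follows from the results below, which concern
\[
G_R(z)=\Tr(z\mb{I}-\mb{Q})^{-1}-R\,\GQ(z).
\]

\subsection{Second Order Cauchy Transform and Asymptotic Variance}

Since $q(0)\ne0$, the function $m$ has no finite zero. Put $\eta=\tau/m$ and
\[
K(x,y)=1-\frac{m(x)m(y)\big(1+\rho+\tau+m(x)+m(y)\big)}{\rho\tau}.
\]
Subtracting $y=\chi(m(y))$ from $x=\chi(m(x))$ gives
$x-y=(\eta(x)-\eta(y))K(x,y)$, and hence $1=\eta'(x)K(x,x)$. Also $K=1$ if $x$
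or $y$ is infinite. Thus $K$ has no zero on the simply connected set
$\Omega^2$, and
\begin{equation}\label{eqC}
C(x,y)=-\log K(x,y)=\log\frac{\eta(x)-\eta(y)}{x-y},\qquad C(\infty,y)=0,
\end{equation}
defines a symmetric analytic function on $\Omega^2$.

\begin{proposition}\label{propCov}
Let $x,y\in\mbb{C}\setminus[0,\infty)$. In the regime~\eqref{eqDim},
$\E[G_R(x)]\to0$ and $\E[G_R(x)G_R(y)]\to\GQ(x,y)$, where
\begin{equation}\label{eqCov}
\GQ(x,y)=\frac{\partial^2C(x,y)}{\partial x\,\partial y}
=\frac{m'(x)m'(y)}{(m(x)-m(y))^2}-\frac1{(x-y)^2}.
\end{equation}
The last expression is extended to $x=y$ by continuity. Moreover,
$\mathrm{Cov}(\Tr\,\mb{Q}^l,\Tr\,\mb{Q}^s)$ converges to the coefficient of
$x^{-l-1}y^{-s-1}$ in the expansion of $\GQ(x,y)$ at infinity.
\end{proposition}

\begin{proposition}\label{propVar}
Fix $\gamma>0$ and let $t=m(-1/\gamma)$. In the regime~\eqref{eqDim},
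$\E[\mc{I}]-\mu_{\mc{I}}\to0$ and the variance of $\mc{I}$ converges to
\begin{equation}\label{eqVar}
\sigma_{\mc{I}}^2=-\log\Big(1-\frac{t^2(1+\rho+\tau+2t)}{\rho\tau}\Big)>0.
\end{equation}
If $R=T$, then
\begin{equation}\label{eqVarEq}
\sigma_{\mc{I}}^2=\log\frac{\gamma(\omega-1)^2}{\gamma-\omega^2(2\omega-2)},
\end{equation}
where $\omega$ is the unique negative root of
$\omega^3-2\omega^2+(1-\gamma+\gamma\zeta)\omega+\gamma=0$.
\end{proposition}

Both propositions are proved together with the CLT in Section~\ref{secCLT}.
Appendix~\ref{appxClosed} converts \eqref{eqVar} to \eqref{eqVarEq}, and
\eqref{eqCov} to the $R$-transform form of~\cite[Prop.~2]{Zheng}.

\section{Moments of the Characteristic Polynomial}\label{secChar}

We work with the normalized characteristic polynomial
\begin{align}
D_R(z)&=\det\Big(\mb{I}-\frac{\mb{Q}}z\Big)
\exp\Big(-R\int\log\Big(1-\frac\lambda z\Big)\dd\nu(\lambda)\Big)\nonumber\\
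&=\prod_{i=1}^n\frac{z-\lambda_i}{z-\lambda_+}\;
\exp\Big(-R\int\log\frac{z-\lambda}{z-\lambda_+}\,\dd\nu(\lambda)\Big),
\label{eqD}
\end{align}
with principal logarithms. The two forms agree off $[0,\lambda_+]$ because
$R\nu$ has mass $n$, and the second is analytic on all of $\Omega$. We have
\begin{equation}\label{eqDprop}
D_R(\infty)=1,\qquad D_R(\bar z)=\overline{D_R(z)},\qquad
\frac{D_R'}{D_R}=G_R,\qquad \log D_R(-1/\gamma)=\mc{I}-\mu_{\mc{I}}.
\end{equation}

\subsection{An Exact Determinant}

For $j\ge0$, let
\[
p_j(z)=\sum_{l=0}^{n+j}\frac{(R+j)_l\,(S+j)_l\,(T+j)_l}{l!}\,(-RSz)^{-l}.
\]

\begin{lemma}\label{lemDet}
For all $R,S,T,k\ge1$ and distinct nonzero $z_1,\ldots,z_k\in\mbb{C}$,
\begin{equation}\label{eqDet}
\E\prod_{i=1}^k\det\Big(\mb{I}-\frac{\mb{Q}}{z_i}\Big)
=\frac{\det[z_i^{\,j}p_j(z_i)]}{\det[z_i^{\,j}]}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{appxDet}.
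\end{proof}

\subsection{Asymptotics of the Entries}\label{secAsy}

\begin{lemma}\label{lemAsy}
For fixed $j$, in the regime~\eqref{eqDim} and locally uniformly on $\Omega^*$,
\[
\frac{z^jp_j(z)}{p_0(z)}\to\eta(z)^j,\qquad \E D_R(z)\to e^{C(z,z)/2}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{propMu}(a) and Lemma~\ref{lemAsy}]
For nonreal $z$, the left side of~\eqref{eqDet} at $(z_1,z_2)=(z,\bar z)$ is
positive. The first column of the numerator cannot vanish, so $p_0$ has only
real zeros. The same holds for $p_j$, which is $p_0$ for the dimensions
$R+j,S+j,T+j$ with $z$ rescaled. Since $p_j>0$ on the negative axis,
$p_j(z)=\prod_{i=1}^{n+j}(1-x_i/z)$ with all $x_i>0$. Set
\[
\vartheta=\frac zR\frac{\dd}{\dd z},\qquad q_j(t)=q(t+j/R),\qquad
t_i=\frac{x_i}{z-x_i},\qquad
m_j=\frac{\vartheta p_j}{p_j}=\frac1R\sum_i t_i .
\]
Comparing coefficients of $z^{-l}$ gives
\begin{equation}\label{eqODE}
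\rho z\,\vartheta p_j=q_j(\vartheta)p_j,\qquad\text{and for $j\ge1$,}\qquad
\rho z\,\vartheta p_j=q(j/R)\,p_{j-1}.
\end{equation}
Divide the first equation by $p_j$, using
$\vartheta^2p_j/p_j=m_j^2+\vartheta m_j$ and
$\vartheta^3p_j/p_j=m_j^3+3m_j\vartheta m_j+\vartheta^2m_j$. As
$\vartheta t_i=-t_i(1+t_i)/R$, we obtain
\begin{align}
\rho z\,m_j-q_j(m_j)&=\tfrac12q_j''(m_j)\,\vartheta m_j+\vartheta^2m_j
\label{eqRic}\\
&=-\frac1{R^2}\sum_it_i(1+t_i)
\Big[\tfrac12q_j''(m_j)-\frac{1+2t_i}R\Big].\label{eqSign}
\end{align}
We use the sign of this identity, then its leading order, and then its next
order.

\emph{1) Location of the zeros.} For $z>\max x_i$ we have $0<t_i\le Rm_j$ and
$\frac12q_j''(m_j)>3m_j+1$, so \eqref{eqSign} is negative. On this half-line
$m_j$ takes every positive value. At the point $z$ where it equals the minimizer
$t_+>0$ of $\chi$,
\[
\max x_i<z<\frac{q(t_++j/R)}{\rho t_+}=\lambda_++O(j/R).
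\]
If $a=b$, then $\lambda_-=0<\min x_i$. Otherwise $\lambda_-=\chi(t_-)$ at some
$t_-\in(-b,-a)$, and $\chi'(t_-)=0$ gives $q'(t_-)=\rho\lambda_->0\ge q'(-b)$.
Since $q''$ is increasing, it follows that $q_j''(t_-)\ge q''(t_-)>0$. On
$(0,\min x_i)$ all $t_i$ are less than $-1$, and $m_j$ decreases from $-a-j/R$
to $-\infty$. If $j=0$ or $R$ is large, it takes the value $t_-$ at some $z$.
There \eqref{eqSign} is again negative, and division by $\rho t_-<0$ yields
\[
\min x_i>z>\frac{q(t_-+j/R)}{\rho t_-}=\lambda_-+O(j/R).
\]
So the zeros of $p_0$ lie in $J$, and those of $p_j$ lie within $O(1/R)$ of $J$.

\emph{2) Leading order.} By step 1, the functions $m_j$ are uniformly bounded on
each compact subset of $\Omega$ for large $R$. They vanish at infinity. By
Cauchy's estimates, $\vartheta m_j=O(R^{-1})$ and $\vartheta^2m_j=O(R^{-2})$
locally uniformly on $\Omega^*$. Montel's theorem provides limit points, and by
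\eqref{eqRic} each of them solves~\eqref{eqm}. The implicit function theorem,
applied to $\rho m=q(m)/z$ at $(1/z,m)=(0,0)$, shows that a solution is unique
near infinity and hence on $\Omega$. Thus $m$ exists and $m_j\to m$ locally
uniformly. Any weak limit point $\nu$ of $R^{-1}\sum_i\delta_{x_i}$, formed from
the zeros of $p_0$, has mass $a$ on $J$ and represents $m$. This proves
Proposition~\ref{propMu}(a). The second equation in~\eqref{eqODE} now gives
\[
\frac{zp_j}{p_{j-1}}=\frac{q(j/R)}{\rho m_j}\to\frac\tau m=\eta,
\]
and the first limit of the lemma follows.

\emph{3) Next order.} By Lemma~\ref{lemDet} with $k=1$, $\E D_R$ is given
by~\eqref{eqD} with the zeros of $p_0$ in place of the $\lambda_i$. It has no
zero in $\Omega$. Hence $\E D_R=e^{\ell_R}$ with $\ell_R$ analytic on $\Omega$,
$\ell_R(\infty)=0$, and $z\ell_R'=R(m_0-m)$. Subtract \eqref{eqm} from
\eqref{eqRic} with $j=0$ and multiply by $R/z$. Locally uniformly on $\Omega^*$,
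\[
\big(\rho z-q'(m)+o(1)\big)\,\ell_R'=\tfrac12q''(m)m'+o(1).
\]
The function $h=m(\rho z-q'(m))=q(m)-mq'(m)=\rho\tau K(z,z)$ has no zero, and
$h'=-mq''(m)m'$. Therefore
\[
\ell_R'\to-\frac{h'}{2h}=\frac12\frac{\dd}{\dd z}C(z,z).
\]
The difference of the two sides, multiplied by $z^2$, is analytic at infinity.
By the maximum principle it also tends to zero uniformly near infinity.
Integrating from infinity gives $\ell_R(z)\to C(z,z)/2$.
\end{proof}

\subsection{The Vandermonde Limit}

Let $z_1,\ldots,z_k\in\Omega^*$ be distinct. Taking the factor $p_0(z_i)$ out of
row $i$ in~\eqref{eqDet} and applying Lemma~\ref{lemAsy}, we get, locally
uniformly,
\[
\E\prod_{i=1}^kD_R(z_i)
=\prod_{i=1}^k\E D_R(z_i)\cdot
\frac{\det[z_i^{\,j}p_j(z_i)/p_0(z_i)]}{\det[z_i^{\,j}]}
\to\prod_{i=1}^ke^{C(z_i,z_i)/2}
\prod_{i<i'}\frac{\eta(z_i)-\eta(z_{i'})}{z_i-z_{i'}}.
\]
By~\eqref{eqC}, this reads
\begin{equation}\label{eqKey}
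\E\prod_{i=1}^kD_R(z_i)\to\exp\Big(\frac12\sum_{i,i'=1}^kC(z_i,z_{i'})\Big).
\end{equation}
Identify $\Omega$ with $\mbb{D}$ through the conformal map
\begin{equation}\label{eqJouk}
z=\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}4\Big(w+\frac1w\Big).
\end{equation}
Both sides of \eqref{eqKey} are then analytic on $\mbb{D}^k$. The convergence is
uniform on each torus $|w_i|=r_i$ whose radii are distinct and close enough to
$1$. By the maximum principle, \eqref{eqKey} holds locally uniformly on all of
$\Omega^k$.

\section{Asymptotic Capacity Distribution}\label{secCLT}

\subsection{Central Limit Theorem}

\begin{proposition}\label{propCLT}
The following hold in the regime~\eqref{eqDim}.

\emph{(a)} Let $\mc{C}\subset\mbb{C}$ be a compact set disjoint from the support
of $\FQ$, for instance a closed contour around it. The probability that $\mb{Q}$
has an eigenvalue on $\mc{C}$ tends to zero. With $G_R$ set to zero on that
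event, the sequence $G_R$ is tight in the space of continuous functions on
$\mc{C}$. It converges in law to a centered Gaussian process $G$, defined on
$\mbb{C}\setminus J$, with $G(\bar z)=\overline{G(z)}$ and
$\E[G(x)G(y)]=\GQ(x,y)$.

\emph{(b)} For fixed $\gamma>0$,
$\mc{I}-\mu_{\mc{I}}\Rightarrow\mc{N}(0,\sigma_{\mc{I}}^2)$.
\end{proposition}

The right side of \eqref{eqKey} has the form of a lognormal moment. A lognormal
law is not determined by its moments, so one more observation is needed. Because
$D_R(\infty)=1$, the Taylor coefficients of $\log D_R$ at infinity are
\emph{polynomials} in those of $D_R$, and the method of moments applies to them.

\begin{lemma}\label{lemLog}
Let $f_R$ be random analytic functions on $\mbb{D}$ with real Taylor
coefficients and $f_R(0)=1$. Assume that the maximum of each $|f_R|$ on each
compact set has finite moments of all orders. Let $C$ be symmetric and analytic
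on $\mbb{D}^2$ with $C(0,\cdot)=0$. Suppose that for every $k$, locally
uniformly on $\mbb{D}^k$,
\begin{equation}\label{eqHyp}
\E\prod_{i=1}^kf_R(w_i)\to\exp\Big(\frac12\sum_{i,i'=1}^kC(w_i,w_{i'})\Big).
\end{equation}

\emph{(a)} Then $f_R\Rightarrow e^Z$, where $Z$ is a centered Gaussian analytic
function on $\mbb{D}$ with real Taylor coefficients and $\E[Z(v)Z(w)]=C(v,w)$.
The joint moments of the Taylor coefficients of $\log f_R$ converge to those for
$Z$.

\emph{(b)} If no $f_R$ vanishes on a fixed neighborhood of $w$, then
$\log|f_R(w)|$ and $f_R'(w)/f_R(w)$ are bounded in $L^p$, uniformly in $R$, for
every $p<\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{appxLog}.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{propCov}--\ref{propCLT}]
The function $D_R$ is a polynomial in Gaussian variables with deterministic
coefficients analytic on $\Omega$. By \eqref{eqDprop} and \eqref{eqKey},
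Lemma~\ref{lemLog} applies in the coordinate~\eqref{eqJouk}. Thus
$D_R\Rightarrow e^Z$ on $\Omega$, where $Z$ is centered Gaussian with covariance
$C$ and $Z(\bar z)=\overline{Z(z)}$.

Proposition~\ref{propMu}(b) gives $\mc{C}\subset\Omega$. If $n<R$, then $\FQ$
has an atom at $0$, so $0\notin\mc{C}$. Hence the eigenvalues of $\mb{Q}$ on
$\mc{C}$ are exactly the zeros of $D_R$ there. The analytic functions with no
zero on $\mc{C}$ form an open set that contains $e^Z$, and
$f\mapsto(f'/f)|_{\mc{C}}$ is continuous on this set. By the portmanteau and
continuous mapping theorems, $D_R$ lies in this set with probability tending to
one, and $G_R\Rightarrow G:=Z'$. A sequence that converges in law in a separable
Banach space is tight. The covariance of $Z'$ is $\partial_x\partial_yC$, and
differentiating \eqref{eqC} with $\eta=\tau/m$ gives~\eqref{eqCov}. In the same
way,
\[
\mc{I}-\mu_{\mc{I}}=\log|D_R(-1/\gamma)|\Rightarrow Z(-1/\gamma).
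\]
The limit is a real Gaussian variable with variance $C(-1/\gamma,-1/\gamma)$.
This is \eqref{eqVar}, and it is positive because $-a<t<0$.
Proposition~\ref{propCLT} is proved.

No $D_R$ vanishes on $\mbb{C}\setminus[0,\infty)$. At such points
Lemma~\ref{lemLog}(b) upgrades convergence in law to convergence of moments,
which gives the limiting means and covariances of $G_R$ and $\mc{I}$. Finally,
the coefficient of $z^{-l-1}$ in $G_R$ is
$\Tr\,\mb{Q}^l-R\int\lambda^l\dd\FQ$. It is a fixed finite linear combination
of the Taylor coefficients of $\log D_R$ in $w$. The last assertion of
Proposition~\ref{propCov} therefore follows from Lemma~\ref{lemLog}(a).
\end{proof}

\subsection{Linear Spectral Statistics and Outage Probability}

For $\epsilon>0$ the set $[\lambda_++\epsilon,\infty]$ is compact in $\Omega$.
By the argument above, it contains no eigenvalue with probability tending to
one. Let $\varphi$ be a measurable function that is analytic near
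$[0,\lambda_+]$. Cauchy's formula on a contour close to this interval then gives
the Gaussian limit
\[
\Tr\,\varphi(\mb{Q})-R\int\varphi\,\dd\FQ\Rightarrow
\frac1{2\pi\imath}\oint\varphi(z)G(z)\,\dd z .
\]
Let $\Phi$ be the standard normal distribution function. Since $\Phi$ is
continuous, Proposition~\ref{propCLT}(b) implies, for fixed $\gamma$,
\[
\sup_r\Big|P_{\mathrm{out}}(r)
-\Phi\Big(\frac{r-\mu_{\mc{I}}}{\sigma_{\mc{I}}}\Big)\Big|\to0 .
\]
The outage capacity at a fixed level $P\in(0,1)$ is therefore
$\mu_{\mc{I}}+\sigma_{\mc{I}}\Phi^{-1}(P)+o(1)$.

\section{Conclusions}\label{secConc}

For Rayleigh product channels with fixed dimension ratios, the CLT
of~\cite{Zheng} and its covariance follow from one determinant and the
differential equation of its entries. The capacity is the logarithm of one value
of the characteristic polynomial, so its variance is read off without
integration, whether or not $R=T$. The proof relies on the entries being i.i.d.\
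complex Gaussian. It does not treat correlated channels or rates of convergence,
for which we refer to~\cite{ZS}.

\appendices

\section{Proof of Lemma~\ref{lemDet}}\label{appxDet}

Let $s_\kappa(\mb{A})$ be the Schur polynomial of the eigenvalues of a square
matrix $\mb{A}$. Here $\kappa$ runs over Young diagrams with at most $k$
columns. Denote the row lengths by $\kappa_1\ge\kappa_2\ge\cdots$ and the column
lengths by $l_0\ge\cdots\ge l_{k-1}\ge0$. The dual Cauchy identity and the
bialternant formula~\cite[Ch.~I, ($4.3'$) and (3.1)]{Macdonald} state that
\begin{equation}\label{eqCauchy}
V_{\mb{A}}(u):=\det[u_i^{k-1-j}]\prod_{i=1}^k\det(\mb{I}+u_i\mb{A})
=\sum_\kappa s_\kappa(\mb{A})\det[u_i^{\,l_j+k-1-j}].
\end{equation}
If $\mb{A}$ is a deterministic $d\times d$ matrix and $\mb{X}$ is $d\times N$
with i.i.d.\ $\mc{CN}(0,1)$ entries, then
\begin{equation}\label{eqJames}
\E\,s_\kappa(\mb{X}^\dag\mb{A}\mb{X})
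=s_\kappa(\mb{A})\prod_{j=0}^{k-1}(N+j)_{l_j}.
\end{equation}

This identity is classical, see~\cite{James}, and we recall its standard proof.
Both sides vanish if $\kappa$ has more than $d$ rows. Otherwise let $\varrho$ be
the irreducible polynomial representation of $GL_d(\mbb{C})$ with character
$s_\kappa$. By unitary invariance and Schur's lemma,
$\E\varrho(\mb{X}\mb{X}^\dag)$ is a scalar $\beta$. The left side of
\eqref{eqJames} is thus
$\E\,\Tr\,\varrho(\mb{A})\varrho(\mb{X}\mb{X}^\dag)=\beta s_\kappa(\mb{A})$. The
diagonal entry of $\varrho(\mb{X}\mb{X}^\dag)$ at the highest weight vector is
$\prod_r\Delta_r^{\kappa_r-\kappa_{r+1}}$, where $\Delta_r$ is the $r$-th
leading principal minor of $\mb{X}\mb{X}^\dag$. Now $\Delta_r=g_1\cdots g_r$,
where $g_r$ is the squared distance from row $r$ of $\mb{X}$ to the span of the
preceding rows. The $g_r$ are independent Gamma variables of shape $N-r+1$ and
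unit scale for $r\le N$, and they vanish for $r>N$. Hence
\[
\beta=\prod_r\E g_r^{\kappa_r}=\prod_r\prod_{j=0}^{\kappa_r-1}(N-r+1+j)
=\prod_j(N+j)_{l_j}.
\]

Let $\Lambda_N$ be the linear map $u^l\mapsto(N+k-1)_l\,u^l$ on polynomials. It
satisfies
\[
\Lambda_Nu^{l+k-1-j}=(N+k-1)_{k-1-j}\,(N+j)_l\,u^{l+k-1-j}.
\]
By \eqref{eqCauchy} and \eqref{eqJames}, $\E V_{\mb{X}^\dag\mb{A}\mb{X}}$ is
obtained from $V_{\mb{A}}$ by applying $\Lambda_N$ in each variable and dividing
by $\prod_j(N+k-1)_{k-1-j}$. On a determinant of the form
$\det[u_i^{k-1-j}f_j(u_i)]$, this linear operation multiplies the coefficient of
$u^l$ in $f_j$ by $(N+j)_l$. Start from
\[
V_{\mb{I}_T}(u)=\det[u_i^{k-1-j}(1+u_i)^T]=\det[u_i^{k-1-j}(1+u_i)^{T+j}],
\]
where the second equality adds to each column a combination of the preceding
ones. Apply the operation with $\mb{X}=\mb{\Theta}^\dag$, $N=S$, and then with
$\mb{X}=\mb{\Psi}$, $N=R$. Since
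$RS\,\mb{Q}=\mb{\Psi}^\dag\mb{\Theta}\mb{\Theta}^\dag\mb{\Psi}$, the result is
\[
\E V_{RS\mb{Q}}(u)
=\det\Big[u_i^{k-1-j}\sum_l\binom{T+j}{l}(S+j)_l(R+j)_l\,u_i^l\Big].
\]
Dividing by $\det[u_i^{k-1-j}]$ and setting $u_i=-1/(RSz_i)$
gives~\eqref{eqDet}.\qed

\section{Proof of Lemma~\ref{lemLog}}\label{appxLog}

(a) Write $\log f_R(w)=\sum_{l\ge1}\xi_{l,R}\,w^l$ near $0$, and
$C(v,w)=\sum_{l,s\ge1}C_{ls}v^lw^s$. On polynomials in indeterminates
$\xi_1,\xi_2,\ldots$, let $\mbb{W}$ be the linear functional defined by Wick's
rule with covariances $C_{ls}$. Thus, for a linear form $Y$, odd powers have
value zero and $\mbb{W}Y^{2r}=(2r-1)!!\,(\mbb{W}Y^2)^r$. As formal power series,
\[
\mbb{W}\prod_{i=1}^k\exp\Big(\sum_l\xi_lw_i^l\Big)
=\exp\Big(\frac12\sum_{i,i'}C(w_i,w_{i'})\Big).
\]
Let $B_l$ be the coefficient of $w^l$ in $\exp(\sum_s\xi_sw^s)$. Comparing
Taylor coefficients with \eqref{eqHyp} gives
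\[
\E\,P(\xi_{1,R},\xi_{2,R},\ldots)\to\mbb{W}P
\]
whenever $P$ is a product of the $B_l$. Such products span all polynomials,
because $B_l$ equals $\xi_l$ plus a polynomial in $\xi_1,\ldots,\xi_{l-1}$. So
the limit holds for every $P$. In particular $(C_{ls})$ is real and positive
semidefinite, and $\mbb{W}$ is the expectation for a centered real Gaussian
sequence $(\xi_l)$. By the method of moments, the finite-dimensional laws of
$(\xi_{l,R})$ converge to those of $(\xi_l)$. Cauchy's estimate gives
$C_{ll}=O(r^{-2l})$ for every $r<1$. Hence $\sum_l\E|\xi_l||w|^l<\infty$ on
$\mbb{D}$, and $Z(w)=\sum_l\xi_lw^l$ is almost surely analytic there.

Next take $k$ copies of $w$ and $k$ copies of $\bar w$ in \eqref{eqHyp}. This
bounds $\E|f_R(w)|^{2k}$ on compact sets, uniformly in $R$. By Cauchy's formula
on a larger circle, $M_R(r)=\max_{|w|\le r}|f_R(w)|$ is bounded in every $L^p$
for each $r<1$. Montel's theorem now shows that $(f_R)$ is tight. The Taylor
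coefficients of any limit point have the same joint law as those of $e^Z$, so
$f_R\Rightarrow e^Z$.

(b) Choose $r\in(|w|,1)$. The function $\log|f_R|$ is subharmonic and vanishes
at $0$, so its area integral over $r\mbb{D}$ is nonnegative. Consequently
\[
\int_{r\mbb{D}}\big|\log|f_R|\big|\le2\int_{r\mbb{D}}\log^+|f_R|
\le2\pi M_R(r).
\]
On a fixed small disc around $w$, $\log|f_R|$ is harmonic. Its value and
gradient at $w$ are therefore bounded by a constant times this integral. The
gradient has length $|f_R'(w)/f_R(w)|$, which proves the claim.\qed

\section{Support and Closed-Form Expressions}\label{appxClosed}

\subsection{Proof of Proposition~\ref{propMu}(b)}

From \eqref{eqm} and $\GQ=(1+m)/z$,
\begin{equation}\label{eqInvG}
\frac1{\GQ}=\frac{(m+\rho)(m+\tau)}{\rho m}.
\end{equation}
Suppose that $x\in(\lambda_-,\lambda_+)$ lies outside the support of $\nu$. By
their integral representations, $m$ and $\GQ$ are analytic at $x$, with real
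values and negative derivatives, and $\chi(m(x))=x$. We have $\chi\ge\lambda_+$
on $(0,\infty)$ and $\chi\le\lambda_-$ on $[-c,0)$, so $m(x)<-c$. Then
\eqref{eqInvG} gives $(1/\GQ)'=(1-\rho\tau/m^2)m'/\rho<0$ at $x$. This
contradicts $\GQ'(x)<0$, so the support is $J$.

The number $t=m(-1/\gamma)=-\int\gamma\lambda(1+\gamma\lambda)^{-1}\dd\nu$ lies
in $(-a,0)$. By \eqref{eqm} it is a root of $\gamma q(t)+\rho t$, which is
strictly increasing on this interval. As $\gamma$ varies, $\gamma=-\rho t/q(t)$
gives
\[
\dd\Big(\frac{\mu_{\mc{I}}}R\Big)=-t\,\dd\log\gamma
=\Big(\frac{tq'(t)}{q(t)}-1\Big)\dd t
=\Big(2-\frac1{t+1}-\frac\rho{t+\rho}-\frac\tau{t+\tau}\Big)\dd t .
\]
Integration from $\gamma=0$, where $t=0$, proves \eqref{eqMu}.\qed

\subsection{Variance for Equal Numbers of Antennas}

Let $\tau=1$, so that $\zeta=1/\rho$, and put $\omega=t/(1+t)<0$. The equation
$\gamma q(t)+\rho t=0$ becomes
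\[
\omega(1-\omega)^2+\gamma(1-\omega+\zeta\omega)=0 .
\]
This is the cubic of Proposition~\ref{propVar}. It has exactly one negative root
by Descartes' rule of signs. Using it to eliminate $\zeta\omega$, we obtain
\[
e^{-\sigma_{\mc{I}}^2}=1-t^2-2\zeta t^2(1+t)
=\frac{(1-2\omega)(1-\omega)-2\zeta\omega^2}{(1-\omega)^3}
=\frac{\gamma+2\omega^2(1-\omega)}{\gamma(1-\omega)^2},
\]
which is \eqref{eqVarEq}.

\subsection{The $R$-Transform Form of the Covariance}

Let $\GP$ be the Cauchy transform of the Mar\v{c}enko--Pastur law with parameter
$\zeta$. Near infinity it is the inverse of $v\mapsto1/v+\zeta/(1-v)$ near
$v=0$. In~\cite{Zheng} the covariance is written as
\[
\GQ'(x)\GQ'(y)\,\mc{R}(\GQ(x),\GQ(y))
+\frac{\partial^2}{\partial x\,\partial y}\log\frac{\GQ(x)-\GQ(y)}{x-y},
\]
where
\[
\mc{R}(u,v)=\frac{\GP'(1/u)\GP'(1/v)}{u^2v^2(\GP(1/u)-\GP(1/v))^2}
-\frac1{(u-v)^2}.
\]
By the chain rule, this is the last expression in \eqref{eqCov} with $m$
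replaced by $g=\GP(1/\GQ)$. Substituting $v=m/(m+\tau)$ into $1/v+\zeta/(1-v)$
gives \eqref{eqInvG}, so $g=m/(m+\tau)$ near infinity. Expression \eqref{eqCov}
is unchanged by a M\"obius transformation of $m$. The two formulas therefore
agree near infinity, and hence under analytic continuation.

\begin{thebibliography}{99}

\bibitem{Gesbert} D.~Gesbert, H.~B\"olcskei, D.~A. Gore, and A.~J. Paulraj,
``Outdoor MIMO wireless channels: models and performance prediction,''
\emph{IEEE Trans. Commun.}, vol.~50, 2002.

\bibitem{Muller} R.~R. M\"uller, ``A random matrix model of communication via
antenna arrays,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{Hoydis} J.~Hoydis, R.~Couillet, and M.~Debbah, ``Asymptotic analysis of
double-scattering channels,'' arXiv:1105.1943.

\bibitem{Zheng} Z.~Zheng, L.~Wei, R.~Speicher, R.~M\"uller, J.~H\"am\"al\"ainen,
and J.~Corander, ``Outage capacity of Rayleigh product channels: a free
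probability approach,'' arXiv:1502.05516.

\bibitem{BS} Z.~D. Bai and J.~W. Silverstein, ``CLT for linear spectral
statistics of large-dimensional sample covariance matrices,'' \emph{Ann.
Probab.}, vol.~32, 2004.

\bibitem{ZS} X.~Zhang and S.~Song, ``Asymptotic mutual information analysis for
double-scattering MIMO channels: a new approach by Gaussian tools,''
arXiv:2207.12709.

\bibitem{Lambert} G.~Lambert, ``CLT for biorthogonal ensembles and related
combinatorial identities,'' arXiv:1511.06121.

\bibitem{BD} J.~Breuer and M.~Duits, ``Central limit theorems for biorthogonal
ensembles and asymptotics of recurrence coefficients,'' arXiv:1309.6224.

\bibitem{GNT} F.~G\"otze, A.~Naumov, and A.~Tikhomirov, ``Distribution of linear
statistics of singular values of the product of random matrices,''
arXiv:1412.3314.

\bibitem{GS} V.~Gorin and Y.~Sun, ``Gaussian fluctuations for products of random
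matrices,'' arXiv:1812.06532.

\bibitem{BH} E.~Br\'ezin and S.~Hikami, ``Characteristic polynomials of random
matrices,'' \emph{Comm. Math. Phys.}, vol.~214, 2000.

\bibitem{ASW} G.~Akemann, E.~Strahov, and T.~R. W\"urfel, ``Averages of products
and ratios of characteristic polynomials in polynomial ensembles,''
arXiv:2003.08128.

\bibitem{BG} D.~Bump and A.~Gamburd, ``On the averages of characteristic
polynomials from classical groups,'' \emph{Comm. Math. Phys.}, vol.~265, 2006.

\bibitem{SS} A.~Serebryakov and N.~Simm, ``Schur function expansion in
non-Hermitian ensembles and averages of characteristic polynomials,''
arXiv:2310.20686.

\bibitem{Forrester} P.~J. Forrester, ``Dualities in random matrix theory,''
arXiv:2501.07144.

\bibitem{AIK} G.~Akemann, J.~R. Ipsen, and M.~Kieburg, ``Products of rectangular
random matrices: singular values and progressive scattering,'' \emph{Phys.
Rev.~E}, vol.~88, 2013.

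\bibitem{KZ} A.~B.~J. Kuijlaars and L.~Zhang, ``Singular values of products of
Ginibre random matrices, multiple orthogonal polynomials and hard edge scaling
limits,'' \emph{Comm. Math. Phys.}, vol.~332, 2014.

\bibitem{Neuschel} T.~Neuschel, ``Plancherel--Rotach formulae for average
characteristic polynomials of products of Ginibre random matrices and the
Fuss--Catalan distribution,'' \emph{Random Matrices Theory Appl.}, vol.~3, 2014.

\bibitem{MMP} A.~Mart\'inez-Finkelshtein, R.~Morales, and D.~Perales, ``Real
roots of hypergeometric polynomials via finite free convolution,''
arXiv:2309.10970.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Finite free
convolutions of polynomials,'' \emph{Probab. Theory Related Fields}, vol.~182,
2022.

\bibitem{BCG} C.~Bordenave, D.~Chafa\"i, and D.~Garc\'ia-Zelada, ``Convergence
of the spectral radius of a random matrix through its characteristic
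polynomial,'' arXiv:2012.05602.

\bibitem{FG} Q.~Fran\c{c}ois and D.~Garc\'ia-Zelada, ``Asymptotic analysis of
the characteristic polynomial for the elliptic Ginibre ensemble,''
arXiv:2306.16720.

\bibitem{LP} G.~Lambert and E.~Paquette, ``The law of large numbers for the
maximum of almost Gaussian log-correlated fields coming from random matrices,''
\emph{Probab. Theory Related Fields}, vol.~173, 2019.

\bibitem{Macdonald} I.~G. Macdonald, \emph{Symmetric Functions and Hall
Polynomials}, 2nd~ed. Oxford University Press, 1995.

\bibitem{James} A.~T. James, ``Distributions of matrix variates and latent roots
derived from normal samples,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\end{thebibliography}

\end{document}
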